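# Endogenous Privacy Limits the Value of Tracking for Every Distribution of Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the price-discrimination game of Ananthakrishnan, Ding, Werner, Karimireddy and Jordan (2024), in which a buyer can pay a cost $c_B$ to imitate another type before a seller sets a price. Their equilibrium theorem concerns two valuations. We solve the game for every distribution of positive valuations with finite mean. An equilibrium always exists, and we classify the signals, prices and payoffs of all equilibria through one scalar differential equation. Uniqueness can fail with three valuations, but holds when demand has increasing elasticity. In every equilibrium, tracking raises revenue per buyer by at most $\frac{e}{e-1}c_B$, and this constant is sharp. For broad classes of distributions, tracking raises no revenue at all once the cost of evasion falls below a positive threshold. The classification also corrects the pricing rule in the two-type theorem.

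## 1 Introduction

A firm that observes its customers can charge them different prices, and customers who know this can change what the firm observes. Ananthakrishnan et al. (2024) proposed to treat privacy as an outcome of this interaction. Their main theorem describes the equilibrium of a game with one high and one low valuation. High-value buyers sometimes imitate low-value buyers, which the authors call *buyer-induced privacy*. A seller who can commit to ignoring signals does so just often enough to stop all imitation, which they call *seller-induced privacy*.

With two valuations, only one type wants to hide, and it has only one disguise. In a general market each buyer must also choose whom to imitate. That choice changes the price attached to the disguise, and hence the incentives of every other type. This paper determines the resulting equilibria.

**Motivating example.** A travel site infers willingness to pay from browsing profiles. With some effort, a traveler can present another profile. If all business travelers copy the most frugal customers, the site stops offering those customers a discount, so the imitators must spread over several profiles. Which profiles do they use, and how much is tracking still worth?

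### 1.1 Preview of contributions

We keep the game and allow an arbitrary distribution of valuations, including atoms, gaps and unbounded support. Our results are as follows.

1. Equilibria exist and can be classified exactly. Buyers above a threshold evade, and the seller answers with explicit price lotteries (Theorem 1).
2. Under increasing elasticity, equilibrium prices and payoffs are unique. If uniform pricing excludes some buyers, tracking is worthless exactly when the effective evasion cost is at most a positive threshold (Theorem 2).
3. With finitely many types, tracking is also worthless for small costs. Three types already permit equilibria with different revenues on an interval of costs (Proposition 1).
4. Tracking adds at most $\frac{e}{e-1}c_B$ to revenue per buyer, and no smaller constant works (Theorem 3).
5. If valuations are unbounded or approach zero, the seller prefers a commitment that provokes some evasion, however costly evasion is to her (Corollary 2).

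### 1.2 Related work

The closest result on *endogenous privacy* is Theorem 1 of Ananthakrishnan et al. (2024). Corollary 1 recovers their evasion probability and amends their pricing rule. Conitzer, Taylor and Wagman (2012) and Belleflamme and Vergote (2016) study buyers who pay for anonymity and so do not choose whom to imitate.

From work on *market segmentation* we borrow the idea, due to Bergemann, Brooks and Morris (2015), of decomposing a market into pieces on which several prices earn equal revenue. Our treatment of irregular distributions is a form of ironing (Myerson, 1981). Kuang, Li, Liu and Yu (2026) show, for finitely many valuations, that free movement between segments holds the seller to the uniform monopoly profit. Their variant with costs charges for deviating from a proposed segmentation, whereas here every imitator pays in equilibrium. Sher and Vohra (2015) and Ali, Lewis and Vasserman (2023) study buyers with hard evidence.

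*Lying costs* are studied by Kartik (2009) in communication games and by Severinov and Tam (2019) in screening with commitment. Frankel and Kartik (2022) show the benefit of committing to underuse manipulable data. Balseiro, Besbes and Castro (2021) let the seller commit to a mechanism whose incentive constraints may fail by $\kappa$. For locally quadratic revenue curves, her gain is of order $\kappa^{2/3}$ up to logarithms. Without commitment to prices, we find a gain that is at most linear in $\kappa$ for every distribution.

## 2 A Price-Discrimination Game with General Valuations

Let $F$ be a non-degenerate distribution on $(0,\infty)$ with finite mean, and let $\Theta$ be its support in $(0,\infty)$. Write $\underline\theta=\inf\Theta$, $\overline\theta=\sup\Theta\le\infty$ and $\Delta\theta=\overline\theta-\underline\theta$. The quantile function and the monopoly revenue are
$$Q(u)=\min\{y:F(0,y]\ge u\},\qquad R^*=\max_p\,pF[p,\infty).$$

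**Definition 1 (PD game).** The game with parameters $F$, $\alpha\in(0,1]$, $c_B>0$ and $c_S\ge0$ has five stages.

1. **Nature's move.** The buyer's valuation is $\theta\sim F$. Independently and privately, the seller is *signal aware* with probability $\alpha$ and *signal blind* otherwise.
2. **Signaling stage.** The buyer sends $s\in\Theta$. He *evades* if $s\ne\theta$.
3. **Pricing decision.** The seller sets a price $p$, which may depend on $s$ only if she is signal aware.
4. **Purchase decision.** Trade occurs when $p\le\theta$.
5. **Utilities.** Trade gives the buyer $\theta-p$ and the seller $p$. Evasion costs the buyer $c_B$ and the seller $c_S$.

**Mixed strategies.** The buyer may randomize, and the signal-aware seller chooses a price distribution $G_s$ for each signal. The original game has $n$ independent buyers who face the same $G_s$. Averaging their strategies reduces it to the game above, with payoffs measured per buyer.

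**Solution concept.** In a perfect Bayes Nash equilibrium (PBNE), the seller has a belief $\mu_s$ on $\Theta$ after every signal. These beliefs form a conditional distribution of $\theta$ given $s$. Each $G_s$ is carried by prices that are optimal under $\mu_s$, and $F$-almost every type best responds.

The signal-blind seller charges a monopoly price, and $c_S$ is sunk when prices are set. The buyer therefore maximizes $u_s(\theta)-\kappa\mathbf 1\{s\neq\theta\}$, where
$$u_s(v)=\int (v-p)_+\,G_s(dp),\qquad \kappa=c_B/\alpha .$$
We call $W=\sup_s u_s$ the *surplus function* and $q=\mathbb P(s\ne\theta)$ the *evasion rate*. We write $W'$ for the right derivative of $W$, and $\Pi$ for the revenue of the signal-aware seller.

The classification uses several objects that depend only on $F$ and a number $q\in(0,1)$. Split $F=H+E$, where $E$ is the top part of $F$ with mass $q$, dividing an atom if necessary. Put
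$$\tau_-=\max\operatorname{supp}H,\quad \tau_+=\min\operatorname{supp}E,\quad D(p)=E[p,\infty),\quad R_q=\max_p pD(p),$$
$$\phi(r)=\max_{p>0}\,\{D(p)-r/p\},\qquad 0\le r\le R_q. \tag{1}$$
For $r>0$, let $T(r)$ be the set of maximizers in (1). Define
$$t(r)=\min T(r),\qquad C=\bigcup_{0<r\le R_q}T(r),\qquad \rho(\theta)=\operatorname{Leb}\{r\in(0,R_q]:t(r)\le\theta\}.$$

**Definition 2 (Admissible rate).** The rate $q$ is *admissible* if
$$h'(r)=\frac1{Q(h(r))}-\frac1{t(r)},\qquad h(0)=0 \tag{2}$$
has an absolutely continuous solution $h:[0,R_q]\to[0,1-q]$ with $h'>0$ almost everywhere. In that case put $z(r)=Q(h(r))$.

There is at most one solution. Indeed, $1/Q$ is nonincreasing, so the squared difference of two solutions is nonincreasing.

**Definition 3 (Schedule).** A *schedule* for an admissible $q$ is a nondecreasing, right-continuous function $\beta$ on $(\underline\theta,\infty)$ such that $\underline\theta\le\beta(\theta)<\theta$, the measure $d\beta$ is carried by $C$, and
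$$H(0,\beta(\theta))\le h(\rho(\theta))\le H(0,\beta(\theta)]. \tag{3}$$
Set $W_\beta=0$ on $[0,\underline\theta]$, and for $\theta>\underline\theta$ set
$$W_\beta(\theta)=\theta\exp\Big(-\int_\theta^\infty\frac{\beta(v)\,dv}{v\,(v-\beta(v))}\Big). \tag{4}$$

Condition (3) makes $\beta(\theta)$ a prescribed quantile of $H$. In equilibrium, it is the average price that an evader of type $\theta$ pays a signal-aware seller when he buys.

**Theorem 1.** *Every PD game has the following properties.*

*(a) A PBNE exists, and every PBNE has $q<1$. There is a PBNE with $q=0$ if and only if $\kappa\ge\Delta\theta$, and in it the signal-aware seller charges each buyer his valuation.*

*(b) There is a PBNE with evasion rate $q\in(0,1)$ and surplus function $W$ if and only if $q$ is admissible, $W=W_\beta$ for a schedule $\beta$, and*
$$W(\tau_-)\le\kappa\le W(\tau_+). \tag{5}$$

*In every PBNE of the kind in (b), the following hold.*

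*(c) Truthful buyers have measure $H$ and evaders have measure $E$. Evaders understate their valuations. The measure of their signals is the image of $dr/t(r)$ under $z$.*

*(d) After almost every signal $s$ that is sent, prices are at least $s$, and for $p\ge s$,*
$$G_s[0,p]=\max\{X(s),W'(p)\},\qquad\text{where}\quad \frac1{X(y)}=\sup_{v:\,W(v)\ge\kappa}\frac{v-y}{W(v)}. \tag{6}$$

*(e) Type $\theta$ receives $\alpha(W(\theta)-\kappa)_+$ plus his expected surplus from the signal-blind seller. The signal-aware seller earns*
$$\Pi=\mathbb E[s]=R_q+\int_{h(R_q)}^{1-q}Q(u)\,du. \tag{7}$$

*Proof sketch.* The lowest type behind a signal gets no surplus, so he must be truthful. Convexity then forces each $u_s$ to follow a tangent from $(s,0)$ to $W$ and to coincide with $W$ afterwards, which is (6). Summing the seller's indifference conditions over the signals below a cutoff gives (2). For the converse, we divide the market into layers indexed by $r$, in each of which every price used earns exactly $dr$. The full proof is in Appendix A.2.

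**Remark 1 (Buyer-induced privacy).** Evaders' individual strategies need not be unique. One rule implements every pair $(q,W)$ in (b): an evader of type $\theta$ draws $r$ uniformly from $(0,\rho(\theta)]$ and sends $z(r)$. Under this rule, all evaders with $\theta\ge t(R_q)$ have the same signal distribution.

**Corollary 1 (Two types).** *Let $F$ put mass $\mu$ on $\overline\theta$ and $1-\mu$ on $\underline\theta$, and let $\kappa<\Delta\theta$. In every PBNE the high type evades with probability*
$$q^*=\min\Big\{1,\frac{(1-\mu)\underline\theta}{\mu\Delta\theta}\Big\}.$$
*After the low signal, the price is $\underline\theta$ with probability $1$ if $\underline\theta>\mu\overline\theta$, and with probability $\kappa/\Delta\theta$ if $\underline\theta<\mu\overline\theta$. At equality, the possible probabilities are $[\kappa/\Delta\theta,1]$.*

*Proof.* By Theorem 1(a) and (5), $0<q\le\mu$. Thus $t\equiv\overline\theta$ and $z\equiv\underline\theta$, and admissibility means $h(R_q)=q\Delta\theta/\underline\theta\le1-\mu$. If this inequality is strict, (3) gives $W(\overline\theta)=\Delta\theta$. Otherwise it allows any $W(\overline\theta)\in(0,\Delta\theta]$. Condition (5) requires $W(\overline\theta)=\kappa$ if $q<\mu$, and $W(\overline\theta)\ge\kappa$ if $q=\mu$. Finally, $X(\underline\theta)=W(\overline\theta)/\Delta\theta$. ∎

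**Remark 2.** Theorem 1(c) of Ananthakrishnan et al. has the seller always charge $\underline\theta$ after the low signal. This is not an equilibrium when $\kappa<\Delta\theta$ and $\underline\theta<\mu\overline\theta$, since the high type would strictly prefer to evade although $q^*<1$. Their derivation lets the price react to a change in the buyer's mixing probability, which the seller does not observe.

### 2.1 Uniqueness and multiplicity

Say that $F$ has *increasing elasticity* if it has a density $f$ such that $\theta f(\theta)/F[\theta,\infty)$ is positive and nondecreasing on $(\underline\theta,\overline\theta)$. This is the increasing generalized failure rate condition (Lariviere, 2006). It covers the uniform, exponential, lognormal and Pareto families.

**Theorem 2.** *Suppose $F$ has increasing elasticity and a unique monopoly price $p^*$.*

*(a) For each $\kappa$, all PBNE have the same $q$ and $W$, and hence the same signal distribution, prices and payoffs. The evasion rate is nonincreasing in $\kappa$.*

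*(b) If $p^*>\underline\theta$, there is $\kappa_0>0$ such that $\Pi=R^*$ exactly when $\kappa\le\kappa_0$. The evasion rate is constant on $(0,\kappa_0]$. If $p^*=\underline\theta$, then $\Pi>R^*$ for every $\kappa$.*

The proof is in Appendix A.3. For general $F$ uniqueness fails. When middle types evade, they make low prices more attractive to the seller, which in turn rewards evasion.

**Proposition 1 (Finitely many types).**

*(a) Let $\Theta$ be finite with smallest gap $\delta$. If $\kappa<\delta/2$, every PBNE has $\Pi=R^*$.*

*(b) Give valuations $1,2,3$ the probabilities $0.6,0.08,0.32$. For every $\kappa\in[1/2,1]$, one PBNE has $\Pi=R^*=1$ and another has $\Pi=1.1$. In particular, the constant in (a) is sharp.*

The proof is in Appendix A.4.

## 3 The Value of Tracking

If buyers cannot evade, tracking is worth $\mathbb E\theta-R^*$, which can be arbitrarily large. Evasion replaces this with a bound that does not depend on $F$.

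**Theorem 3.** *In every PBNE of every PD game,*
$$0\le\alpha(\Pi-R^*)\le\frac{e}{e-1}\,c_B .$$
*For every $\alpha$ and $c_B$, the constant is the smallest that holds for all $F$.*

*Proof sketch.* We construct a random price that ignores the signal and loses at most $\frac e{e-1}\kappa$ after each signal. The loss is controlled by the curvature of $W$ above the evasion threshold, which is limited because $W$ equals $\kappa$ at that threshold. See Appendix B.1.

### 3.1 Tracking with seller commitment

Now let the seller publicly choose $\alpha\in[0,1]$. Her utility is
$$u_S=R^*+\alpha(\Pi-R^*)-c_Sq,$$
with $u_S=R^*$ at $\alpha=0$. By Theorem 3, no such commitment is worth more than $R^*+\frac e{e-1}c_B$. With two types, her best choice is $\alpha^*=c_B/\Delta\theta$, the largest value compatible with truthful signals. This conclusion fails in many larger markets.

**Corollary 2.** *Suppose $c_B<\Delta\theta$, and either $\underline\theta=0$ or $\overline\theta=\infty$. Fix any $c_S$. For all $\alpha$ slightly above $\alpha^*$, every PBNE has $q>0$ and gives the seller strictly more than every PBNE with tracking probability at most $\alpha^*$.*

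The proof is in Appendix B.2. If Theorem 2(b) also applies with $c_B\le\kappa_0$, then $\alpha=1$ yields at most $R^*$. Any optimal commitment then produces buyer-induced and seller-induced privacy together.

## 4 Conclusion

The price-discrimination game can be solved for every valuation distribution with finite mean. Buyer-induced privacy persists in this generality, and it caps the value of tracking at $\frac e{e-1}c_B$. Uniqueness, and the absence of evasion under optimal commitment, both depend on the distribution. We have treated a single interaction with a fixed evasion cost. Learning dynamics for general distributions, and costs that grow with the size of the lie, are not addressed here.

## A Proofs from Section 2

### A.1 Preliminary lemmas

**Lemma A.1.** *Fix $q\in(0,1)$.*

1. *Each $T(r)$ is a nonempty compact subset of $\operatorname{supp}E$, and $\max T(r)\le t(r')$ for $r<r'$.*
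2. *$t(0+)=\tau_+$, and $r\le\rho(\theta)$ if and only if $t(r)\le\theta$.*
3. *Every $p\in C$ lies in $T(\rho(p))$.*
4. *$\phi(r)=q-\int_0^r du/t(u)$ and $\phi(R_q)=0$.*

*Proof.* For $r>0$, the objective in (1) is upper semicontinuous. It is negative for small $p$, and also for large $p$ because $pD(p)\to0$. It is nonnegative at a maximizer of $pD(p)$, and locally strictly increasing off $\operatorname{supp}E$. For $p\in T(r)$ and $p'\in T(r')$, adding the optimality inequalities gives $(r'-r)(1/p-1/p')\ge0$. This proves 1.

The function $\phi$ is convex and $1/\tau_+$-Lipschitz, with subgradient $-1/t(r)$. It equals $q$ at $0$ and $0$ at $R_q$. This proves 4.

Limits of maximizers are maximizers. So $t$ is left-continuous and $D(t(0+))=q$, which proves 2. Finally, if $p\in T(r)$ then $r\le\rho(p)$. If this inequality is strict, then $p\le t(\rho(p))\le p$. This proves 3. ∎

Now fix a PBNE, and let $\lambda$ be the law of the signal. A statement about *typical* signals holds $\lambda$-almost everywhere. An optimal price lies in the support of the belief, since otherwise it could be raised without losing sales.

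The function $W$ is convex, nondecreasing, $1$-Lipschitz and zero on $[0,\underline\theta]$, and $W(v)/v\to1$. Hence $W'$ is the distribution function of a probability measure $\gamma$, and $W(v)=\int(v-p)_+\,\gamma(dp)$. Define $\tau$ by $W(\tau)=\kappa$, and let
$$\sigma=\lim_{v\to\infty}(v-W(v))$$
be the mean of $\gamma$. Since $u_s\le W$, every $G_s$ has mean at least $\sigma$. A typical posterior has finite mean, so its optimal prices are bounded. Thus $\sigma<\infty$.

By (6), $1/X$ is convex, nonincreasing, $1/\kappa$-Lipschitz and at least $1$. It equals $1$ exactly on $[\sigma,\infty)$. Therefore $X$ is strictly increasing on $[0,\sigma]$.

Call $s$ *occupied* if $\mu_s$ gives evaders positive mass. Let $v_s$ be the least point in the support of those evaders.

**Lemma A.2.** *Almost surely, truthful buyers have $\theta\le\tau$, and evaders have $\theta\ge\tau$ and $u_s(\theta)=W(\theta)$. For typical $s$:*

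1. *$s$ is an atom of $\mu_s$, the least point of its support, and an optimal price.*
2. *Formula (6) holds.*
3. *If $s$ is occupied, then $X(s)(v-s)$ is a supporting line of $W$ at $v_s$, and $G_s$ has mean $\sigma\ge s$. Otherwise $s\ge\sigma$.*

*Consequently $q<1$, $\Pi=\mathbb E[s]$, and $\lambda$ has the same null sets as the measure of truthful buyers.*

*Proof.* An evader prefers his signal to all others, including the truth, so $u_s(\theta)=W(\theta)\ge\kappa$. Let $\ell$ be the least point of $\operatorname{supp}\mu_s$ in $[0,\infty)$. Prices are at least $\ell$, so evaders have $\theta\ge\ell+\kappa$. All mass in $[\ell,\ell+\kappa)$ is therefore truthful. Hence $\ell=s$ is an atom and $u_s(s)=0$. A truthful buyer thus gets no surplus from the signal-aware seller, and his optimality gives $W(\theta)\le\kappa$.

If $s$ is unoccupied, then $G_s=\delta_s$. So $s\ge\sigma$ and $X(s)=1$, and (6) holds.

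Suppose $s$ is occupied, and put $x=G_s\{s\}$. No price lies in $(s,v_s)$, so $x(v_s-s)=W(v_s)\ge\kappa$. Thus $x>0$ and $s$ is an optimal price. Also $x(v-s)\le u_s(v)\le W(v)$ for all $v$. This line therefore supports $W$ at $v_s$, and $x=X(s)$.

By continuity, $u_s=W$ on the support of the evaders. On a bounded gap of that support, $u_s$ is affine and agrees with $W$ at both ends, so convexity gives $W\le u_s$. Above the support, $u_s$ has slope one, and again $W\le u_s$. Hence $u_s=W$ on $[v_s,\infty)$. Differentiating gives (6), and letting $v\to\infty$ gives the mean. ∎

Let $\Gamma(x)=\inf\{p:W'(p)>x\}$. For $\underline\theta\le y<\sigma$, put $b(y)=\Gamma(X(y))$.

**Lemma A.3.** *Suppose $q>0$. Then $W$ is affine on $[\underline\theta,\tau_+]$. For $y\in[\underline\theta,\sigma)$:*

1. *The line $X(y)(v-y)$ supports $W$ at $b(y)$, and $b(y)\ge\max\{\tau_+,y+\kappa\}$.*
2. *$b(y)$ is an optimal price after typical $s\le y$, and $v_s\ge b(y)$ for typical occupied $s>y$.*
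3. *For almost every $y$, $(\log X)'(y)=1/(v-y)$ for every point $v\ge\tau$ at which that line touches $W$.*

*Proof.* Let $s<s'$ be typical, with $s'$ occupied. Then $s<\sigma$, so $s$ is occupied and $X(s)<X(s')$. Monotonicity of subgradients gives $v_s\le v_{s'}$. The essential infima of $s$ and $v_s$ are $\underline\theta$ and $\tau_+$, so some sequence of occupied signals has $s_n\to\underline\theta$ and $v_{s_n}\to\tau_+$. Their supporting lines converge to the chord of $W$ over $[\underline\theta,\tau_+]$. By convexity, $W$ equals that chord there.

It follows that $(v-y)/W(v)$ is nondecreasing on $(\underline\theta,\tau_+]$. The supremum in (6) may therefore be taken over all $v>\underline\theta$. For $y<\sigma$ it exceeds its limit at infinity, so it is attained and the line supports $W$. The largest contact point is $b(y)$, and it is at least $\tau_+$. Also $b(y)-y\ge W(b(y))\ge\kappa$. This proves 1.

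For $s\le y$, (6) shows that $G_s[0,p]\le X(y)$ for $p<b(y)$ and $G_s[0,p]>X(y)$ for $p>b(y)$. So $b(y)\in\operatorname{supp}G_s$, and it is optimal because the set of optimal prices is closed. For occupied $s>y$, we have $W'(v_s)\ge X(s)>X(y)$. This proves 2.

Finally, $-1/W(v)$ is a subgradient of $1/X$ at $y$, and $W(v)=X(y)(v-y)$. This proves 3. ∎

The last lemma supplies beliefs off the equilibrium path.

**Lemma A.4.** *Let a function $W$ satisfy $W(v)\ge(v-\sigma)_+$ for some finite $\sigma\le\overline\theta$. Consider a law of $(\theta,s)$ on $\Theta^2$ with first marginal $F$, and lotteries $G_s$. Suppose that almost surely:*

- *$G_s$ is optimal given $s$, $u_s\le W$, and $u_s(s)=0$;*
- *either $s=\theta$ and $W(\theta)\le\kappa$, or $u_s(\theta)=W(\theta)\ge\kappa$.*

*Then this is the outcome of a PBNE.*

*Proof.* Keep the posteriors and lotteries on a Borel set of signals of full measure where the first condition holds. After any other $s$, let the seller believe in, and charge, the least type that is at least $\max\{s,\sigma\}$. Now $u_s\le W$ and $u_s(s)=0$ for every $s$. Truth yields $0$ and evasion yields at most $W(\theta)-\kappa$. The prescribed signal attains the larger of these. ∎

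### A.2 Proof of Theorem 1

If $q=0$, Lemma A.2 shows that price equals valuation and $W(v)=(v-\underline\theta)_+$. Truthfulness then requires $\kappa\ge\Delta\theta$. Conversely, under that inequality, truthful signals and prices $p=s$ form a PBNE.

**Necessity in (b), and parts (c)–(e).** Fix a PBNE with $q>0$. Lemma A.2 gives the split $F=H+E$, the direction of evasion, (5), (6) and the buyers' payoffs.

*Step 1: summing over low signals.* Let $M(y)=\int_{(0,y]}s\,\lambda(ds)$ be the revenue from signals up to $y$. Fix $y\in[\underline\theta,\sigma)$, and let $k=q-(\lambda-H)(0,y]$ be the mass of evaders whose signal exceeds $y$. Seller optimality gives
$$pD(p)\le M(y)+pk\qquad\text{for every }p.$$
Equality holds at $p=b(y)$ by Lemma A.3. That price is optimal after signals up to $y$, where only evaders accept it, and all other evaders accept it too. Hence $M(y)\le R_q$ and $k=\phi(M(y))$. By Lemma A.1,
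$$(\lambda-H)(0,y]=\int_0^{M(y)}\frac{dr}{t(r)},\qquad\text{and}\qquad b(y)\in T(M(y))\ \text{ if }y>\underline\theta. \tag{8}$$
All evaders send signals at most $\sigma$, so seller optimality also gives $M(\sigma)\ge R_q$.

*Step 2: the differential equation.* For $r\in(0,R_q]$, define
$$z(r)=\min\{y:M(y)\ge r\}\le\sigma,\qquad h(r)=\int_0^r\Big(\frac1z-\frac1t\Big).$$
If $\underline\theta<y<z(r)$, then (8) gives $t(r)\ge b(y)\ge y+\kappa$. Also $t(r)\ge\tau_+\ge\underline\theta+\kappa$. Thus $t-z\ge\kappa$, and $h'>0$ almost everywhere.

For $y<\sigma$, we have $\int_0^{M(y)}dr/z=\lambda(0,y]$. Similarly $\int_0^{R_q}dr/z\le\lambda(0,\sigma]$. Together with (8), these give
$$h(M(y))=H(0,y]\quad(y<\sigma),\qquad h(R_q)\le H(0,\sigma]. \tag{9}$$
So $H(0,y]<h(r)\le H(0,z(r)]$ whenever $y<z(r)$. This says that $z=Q\circ h$, and $q$ is admissible.

By (8), $\lambda-H$ agrees below $\sigma$ with the image of $dr/t$ under $z$. Both measures have mass $q$ and are carried by $(0,\sigma]$, which proves (c). Since $z/t=1-zh'$,
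$$\mathbb E[s]=\int_0^{1-q}Q+\int_0^{R_q}\frac zt=R_q+\int_{h(R_q)}^{1-q}Q .$$

*Step 3: the schedule.* For $\theta>\underline\theta$, put $\beta(\theta)=\theta-W(\theta)/W'(\theta)$. This is the mean of $\gamma$ conditioned on $[0,\theta]$. It is nondecreasing and right-continuous, lies in $[\underline\theta,\sigma]$, and is less than $\theta$. Integrating $W'/W=1/(\theta-\beta)$, with $W(\theta)/\theta\to1$, gives (4). The tangent at $\theta$ passes through $(\beta(\theta),0)$, so $X(\beta(\theta))=W'(\theta)$.

If $\underline\theta<y<\beta(\theta)$, then $b(y)\le\theta$, and (8) gives $M(y)\le\rho(\theta)$. If $\beta(\theta)<y<\sigma$, then $b(y)>\theta$, and (8) gives $M(y)\ge\rho(\theta)$. Applying (9) and letting $y\to\beta(\theta)$ proves (3). When $\beta(\theta)=\sigma$, the upper inequality comes from the second part of (9). When $\beta(\theta)=\underline\theta$, the lower inequality is trivial.

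Finally, $X$ maps $(\underline\theta,\sigma)$ onto $(\gamma\{\underline\theta\},1)$. So the part of $\gamma$ above $\underline\theta$ is carried by the points $b(y)$ with $\underline\theta<y<\sigma$, and these lie in $C$. Since $d\beta\ll\gamma$, the function $\beta$ is a schedule.

**Sufficiency in (b).** Let $q$ be admissible, and let $W=W_\beta$ satisfy (5).

*Step 1: the shape of $W$.* By (3), $\beta=\underline\theta$ below $\tau_+$, so $W$ is affine on $[\underline\theta,\tau_+]$. On $[\max C,\infty)$, $\beta$ is a constant $\sigma<\max C$, and $W(v)=v-\sigma$. We have $W'=W/(v-\beta)$. For $\underline\theta<v_1<v_2$, monotonicity of $\beta$ gives
$$\frac{W(v_2)}{W(v_1)}\ge\frac{v_2-\beta(v_1)}{v_1-\beta(v_1)},$$
and hence $W'(v_2)\ge W'(v_1)$. So $W$ is convex, and $W(v)\ge(v-\sigma)_+$. The product rule gives $(v-\beta(v))\,dW'=W'(v-)\,d\beta$. Thus $dW'$ is carried by $C$ above $\underline\theta$.

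*Step 2: the prices.* Define $G_s$ by (6). We have $\rho(t(r))\ge r$, and $\rho(\theta)<r$ for $\theta<t(r)$. So (3) gives
$$\beta(t(r)-)\le z(r)\le\beta(t(r)).$$
The line through $(z(r),0)$ and $(t(r),W(t(r)))$ therefore supports $W$, and its slope is $X(z(r))$. It follows that $G_{z(r)}$ is carried by $\{z(r)\}\cup(C\cap[t(r),\infty))$. Moreover $u_{z(r)}\le W$, with equality on $[t(r),\infty)$.

*Step 3: the layers.* Let buyers in $H$ be truthful, and let those in $E$ follow Remark 1. This is well defined: $\rho>0$ above $\tau_+$, and an atom of $E$ at $\tau_+$ forces $t(r)=\tau_+$ for small $r$. Each evader has $\theta\ge t(r)$, so he obtains $W(\theta)\ge\kappa$.

Layer $r$ consists of the evaders who draw $r$, together with mass $h'(r)\,dr$ of truthful buyers of type $z(r)$. Per unit of $r$, its demand at a price $p\ge t(r)$ is
$$\begin{aligned}\int_{[p,\infty)}\frac{E(d\theta)}{\rho(\theta)}&=\frac{D(p)}{\rho(p)}-\int_{\rho(p)}^{R_q}\frac{D(t(u))}{u^2}\,du\\&=\frac{D(p)-\phi(\rho(p))}{\rho(p)}\ \le\ \frac1p .\end{aligned}$$
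The first equality is Fubini's theorem. The second uses $D(t(u))=\phi(u)-u\phi'(u)$ almost everywhere, and $\phi(R_q)=0$. The inequality follows from (1), and it is an equality on $C$ by Lemma A.1.

In particular, the layer has total mass $h'(r)+1/t(r)=1/z(r)$. No price earns more than $1$ in it, and the prices used by $G_{z(r)}$ earn exactly $1$.

The layers use the bottom mass $h(R_q)$ of $H$. By (3), the remaining truthful buyers have $s\ge\sigma$, so they are charged their valuations. The seller's rule would therefore be optimal even if she learned each buyer's layer, or that he has none. Hence it is optimal given the signal alone.

Lemma A.4 completes the equilibrium. Its surplus function equals $W$ on $[\tau_+,\infty)$ because $t(0+)=\tau_+$, and below $\tau_+$ by Lemma A.3.

**Existence.** Choose random variables $\theta_n$, each taking finitely many values in $\Theta$, with $\theta_n\to\theta$ in $L^1$. Restrict signals and prices to the support of $\theta_n$. Every finite game with perfect recall has a sequential equilibrium (Kreps and Wilson, 1982). It remains a PBNE when all prices are allowed. Denote its objects by $s_n,p_n,W_n,X_n,\sigma_n,\Pi_n$.

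After every signal some optimal price is at least $\sigma_n$, so $\Pi_n\le\mathbb E[\theta_n;\theta_n\ge\sigma_n]$. Since $\liminf\Pi_n\ge R^*>0$, uniform integrability shows that $\sigma_n\le\bar\sigma$ for some finite $\bar\sigma\le\overline\theta$. Thus $(v-\bar\sigma)_+\le W_n(v)\le v$.

Pass to a subsequence along which $W_n\to W$ locally uniformly and $(\theta_n,s_n)$ converges in law. This is possible because $s_n\le\theta_n$. The points where $W_n=\kappa$ converge to the point where $W=\kappa$. Also $(v-y)/W_n(v)\to1$ as $v\to\infty$, uniformly in $n$ and in bounded $y$. Hence $X_n\to X$ locally uniformly.

Define $G_y$ from $W$ by (6). Whenever $y_n\to y$, the lotteries defined by $(W_n,y_n)$ converge weakly to $G_y$. By Skorokhod's representation, we may assume that $(\theta_n,s_n,p_n)\to(\theta,s,p)$ almost surely, where $p$ has law $G_s$ given $(\theta,s)$. The conditions of Lemma A.4 on $u_s$ and on the buyer pass to this limit.

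It remains to check the seller. For $y>0$ and bounded continuous $g\ge0$,
$$\mathbb E\big[g(s_n)\,(s_n-y\mathbf 1\{\theta_n>y\})\big]\ge0.$$
Uniform integrability and Fatou's lemma give the same inequality in the limit. Taking rational $y$ and then limits from below, we obtain, almost surely, $y\,\mathbb P(\theta\ge y\mid s)\le s$ for all $y$. In particular $s>0$, so $s\in\Theta$. On the other hand, upper semicontinuity and uniform integrability give
$$\mathbb E[p\mathbf 1\{\theta\ge p\}]\ge\limsup\Pi_n=\mathbb E[s].$$
So $p$ is almost surely optimal given $s$, and Lemma A.4 applies. ∎

### A.3 Proof of Theorem 2

Write $\bar F(v)=F[v,\infty)$ and $R(v)=v\bar F(v)$. Put $\varepsilon=vf/\bar F$ and $\psi=v^2f=\varepsilon R$, both taken to be zero below $\underline\theta$. Since $R'=\bar F(1-\varepsilon)$, the function $R$ increases strictly up to $p^*$ and is nonincreasing afterwards. So $\psi$ is strictly increasing on $(\underline\theta,p^*)$.

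We index rates by the threshold $\tau=\tau_-=\tau_+$. For admissible $\tau$, put $\bar z=z(R_q)$. Call $\tau$ *saturated* if $h(R_q)=1-q$, that is, if $\bar z=\tau$.

The map $z$ is continuous and strictly increasing, and it sends $h'\,dr$ to $f(s)\,ds$ on $(\underline\theta,\bar z)$. Whenever $t(r)=\tau$, equation (2) therefore reads
$$r=\int_0^{z(r)}\frac{f(s)\,ds}{1/s-1/\tau}=\int_0^{z(r)/\tau}\frac{\psi(w\tau)\,dw}{w(1-w)}. \tag{10}$$
The integral diverges as $z(r)\uparrow\tau$, so $z(r)<\tau$ for such $r$. Consequently $\beta_0=z\circ\rho$, with $z(0)=\underline\theta$, is a schedule. Let $K(\tau)=W_{\beta_0}(\tau)$, and note that $0<K(\tau)\le\tau-\underline\theta<\Delta\theta$.

*Step 1: thresholds $\tau\ge p^*$.* Here $t\equiv\tau$ and $R_q=R(\tau)$. Equation (10) defines a solution of (2), so $\tau$ is admissible and unsaturated. We have $K(\tau)=\tau-\bar z$, where
$$\int_0^{\bar z/\tau}\varepsilon(w\tau)\,\frac{\bar F(w\tau)}{\bar F(\tau)}\,\frac{dw}{1-w}=1 .$$
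The ratio $\bar F(w\tau)/\bar F(\tau)=\exp\int_w^1\varepsilon(u\tau)\,du/u$ is nondecreasing in $\tau$. So $\bar z/\tau$ is nonincreasing, and $K$ is strictly increasing.

*Step 2: thresholds $\tau\le p^*$.* Here $R_q=R^*$, and $t(r)$ is the least maximizer of $\bar F(p)-r/p$ on $[\tau,p^*]$. It is nondecreasing in $\tau$. The objective has derivative $(r-\psi(p))/p^2$, so $t(r)=\tau$ for $r\le\psi(\tau)$ when $\tau<p^*$.

Apply Lemma A.3(3) to the equilibrium with $\kappa=K(\tau)$ and schedule $\beta_0$. In it $X(\bar z)=1$, and the supporting line through $(z(u),0)$ touches $W$ at $t(u)$. We have
$$\Big(\frac1{t-z}+\frac1z\Big)\frac{h'}{f(z)}=\frac1{\psi(z)},$$
so a change of variables gives
$$-\log X(z(r))=\int_r^{R^*}\frac{du}{\psi(z(u))}-\log\frac{\bar z}{z(r)} .$$
If $t(r)=\tau$, then $K(\tau)=X(z(r))(\tau-z(r))$. Therefore
$$K(\tau)=\Big(\frac{\tau}{z(r)}-1\Big)\,\bar z\,\exp\Big(-\int_r^{R^*}\frac{du}{\psi(z(u))}\Big). \tag{11}$$

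Let $\tau_1<\tau_2\le p^*$ be admissible. Since $t_1\le t_2$, equation (2) shows that $(h_1-h_2)_+^2$ is nonincreasing. Hence $z_1\le z_2$. For $0<r\le\psi(\tau_1)$, the two forms of (10) give
$$z_1(r)<z_2(r),\qquad \tau_1/z_1(r)<\tau_2/z_2(r).$$
Comparing the factors of (11) yields $K(\tau_1)<K(\tau_2)$. Moreover,
$$h_2(R^*)+q_2=\int_0^{R^*}\frac{dr}{z_2}<\int_0^{R^*}\frac{dr}{z_1}\le1,$$
so $\tau_2$ is unsaturated.

*Step 3: uniqueness.* By Steps 1 and 2, $K$ is strictly increasing on the admissible thresholds, and only the least of them can be saturated.

If $\tau$ is unsaturated, (3) forces $\beta=\beta_0$, and (5) becomes $\kappa=K(\tau)$. If $\tau$ is saturated, then $\tau<p^*$. Its schedules equal $\beta_0$ below $p^*$, and equal an arbitrary constant $\sigma\in[\tau,p^*)$ from $p^*$ on. Then
$$W(\tau)=K(\tau)\,\frac{p^*-\sigma}{p^*-\tau}.$$
So (5) can be met exactly when $\kappa\le K(\tau)$, and then by exactly one schedule.

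Thus equilibrium thresholds $\tau_1<\tau_2$ for costs $\kappa_1,\kappa_2$ satisfy $\kappa_1\le K(\tau_1)<K(\tau_2)=\kappa_2<\Delta\theta$. Together with Theorem 1(a), this proves (a).

*Step 4: the critical cost.* At a saturated threshold, (7) gives $\Pi=R^*$. In any other equilibrium, an interval of signals reveals the valuation exactly. No single price is optimal on that interval, so $\Pi>R^*$. If $p^*=\underline\theta$, Step 1 rules out saturation.

Suppose $p^*>\underline\theta$, so that $\underline\theta<R^*<p^*$. An admissible $\tau\le p^*$ satisfies $1\ge\int_0^{R^*}dr/z\ge R^*/\tau$, and hence $\tau\ge R^*$. Let $z_*\in(\underline\theta,R^*)$ solve (10) with threshold $R^*$ and $r=\psi(R^*)$. At this $r$, the monotonicity in (10) and formula (11) give
$$K(\tau)\ge(R^*-z_*)\exp\big(-R^*/\psi(z_*)\big)>0 .$$
An equilibrium exists for $\kappa$ below this bound, and its threshold $\tau_0$ must be saturated. Take $\kappa_0=K(\tau_0)$. ∎

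### A.4 Proof of Proposition 1

(a) Here $q>0$, and $\tau_-$ is the highest signal sent. It suffices to find one price that is optimal after every signal sent. If $\tau_-<\sigma$, then $b(\tau_-)$ is such a price by Lemma A.3.

Suppose $\sigma\le\tau_-$. The price $\tau_-$ is optimal after signal $\tau_-$. For a lower signal $s$, put $d=\tau_--s\ge\delta$. Then $X(s)d\le W(\tau_-)\le\kappa$, so $X(s)<1$ and $s$ is occupied. Its other prices are types at least $\tau_-$. If $\tau_-$ were not among them, the mean $\sigma$ of $G_s$ would satisfy
$$\sigma\ge\tau_-+\delta-X(s)(d+\delta)\ge\tau_-+\delta-2\kappa>\tau_-,$$
a contradiction.

(b) The uniform prices $1,2,3$ earn $1$, $0.8$ and $0.96$. In both equilibria, unused signals are taken at face value. In the first, everyone sends $1$ and pays $1$. This is an equilibrium for $\kappa\le1$.

In the second, types $1$ and $2$ are truthful. Type $3$ puts mass $0.30$ on signal $1$ and mass $0.02$ on signal $2$. After signal $1$, prices $1$ and $3$ both earn $0.9$, and the seller uses each with probability $1/2$. After signal $2$, the optimal price is $2$, which earns $0.2$. Type $3$ obtains $1\ge\kappa$ from either signal, while type $2$ would obtain only $1/2\le\kappa$ by evading. ∎

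## B Proofs from Section 3

### B.1 Proof of Theorem 3

The seller can ignore signals, so $\Pi\ge R^*$.

**Upper bound.** If $q=0$, then $\Pi\le\overline\theta\le\underline\theta+\kappa\le R^*+\kappa$. Suppose $q>0$, and use the notation of Appendix A.1. If $\sigma>\tau$, then $b(\tau)$ is optimal after every typical signal, and $\Pi=R^*$. So assume $\sigma\le\tau$.

Put $g(x)=(\Gamma(x)-\tau)_+$ and $A=\tau+g(1/e)$. Let $Y\in[\underline\theta,\sigma]$ be an independent random price with
$$\mathbb P(Y>y)=\min\Big\{1,\frac{A-y}{b(y)-y}\Big\},\qquad\underline\theta\le y<\sigma .$$
The right side is nonincreasing and right-continuous, because $b$ is nondecreasing and right-continuous.

Consider a typical signal $s<\sigma$. The prices $s$ and $b(s)$ are both optimal, so $\mu_s[b(s),\infty)=s/b(s)$. If $Y\le s$, the price $Y$ earns $Y$. Otherwise $s<Y\le\tau\le b(s)$, and it earns at least $Ys/b(s)\ge Y-(b(s)-s)$. Its expected revenue is thus at least
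$$\mathbb EY-(b(s)-s)\,\mathbb P(Y>s)\ge s-(A-\mathbb EY).$$
For $\sigma\le s\le\tau$, its revenue is $\mathbb EY$, and the same lower bound holds. Averaging over $s$ gives $\Pi-R^*\le A-\mathbb EY$.

Now substitute $x=X(y)$. By Lemma A.3, $dx/x=dy/(b(y)-y)$, so
$$\begin{aligned}A-\mathbb EY&=A-\sigma+\int_{\underline\theta}^{\sigma}\frac{(b(y)-A)_+}{b(y)-y}\,dy\\&\le A-\sigma+\int_{1/e}^1\big(g(x)-g(1/e)\big)\frac{dx}x\\&=\tau-\sigma+\int_{1/e}^1g(x)\frac{dx}{x}.\end{aligned}$$
The function $g$ is nondecreasing and $1/x$ is decreasing. Chebyshev's integral inequality therefore bounds the last integral by $\frac e{e-1}\int_0^1g$. Finally,
$$\int_0^1g=\int(p-\tau)_+\,\gamma(dp)=W(\tau)+\sigma-\tau=\kappa-(\tau-\sigma).$$
Since $\tau\ge\sigma$, we obtain $\Pi-R^*\le\frac e{e-1}\kappa$.

**Sharpness.** By rescaling valuations, we may take $\kappa=(1-1/e)/e$. For large $a$, put $m=a+1$, $\tau=m-1/e$ and $w=1-1/a$. Let $F$ have density $w/m$ on $[a,\tau]$, an atom $1/a$ at $\tau$, and the remaining mass $w(a+1/e)/m$ at $m$.

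Types up to $\tau$ are truthful. Type $m$ spreads its mass over the signals $s\in(a,\tau)$ with density $ws/(m(m-s))$. This integrates to the right mass because $\int_a^\tau ds/(m-s)=1$.

After such a signal, type $m$ has posterior probability $s/m$, so the prices $s$ and $m$ are both optimal. The seller charges $s$ with probability $1/(e(m-s))$, and $m$ otherwise. She charges $\tau$ after signal $\tau$. After signals $a$ and $m$, she believes in type $m$ and charges $m$.

Type $m$ obtains $1/e>\kappa$ from each signal it uses, and no more from any other. A type at most $\tau$ obtains at most $(\tau-s)/(e(m-s))\le\kappa$ from a signal $s\in(a,\tau]$. So this is a PBNE, and
$$\Pi=w(a+1/e)+\tau/a\ge a+1/e .$$
The uniform price $m$ earns $w(a+1/e)\le a$. A uniform price $a+d\le\tau$ earns $(a+d)(1-wd/m)\le a+2/a$. Hence $\Pi-R^*\ge1/e-2/a$, which tends to $\frac e{e-1}\kappa$ as $a\to\infty$. ∎

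### B.2 Proof of Corollary 2

Let $V=\mathbb E\theta-R^*$, which is positive because $F$ is non-degenerate. A tracking probability at most $\alpha^*$ yields at most $R^*+\alpha^*V$. For $\alpha>\alpha^*$, Theorem 1 gives $q>0$ and $\Pi\ge\int\theta\,dH$. Therefore
$$u_S\ge R^*+\alpha V-\alpha\int\theta\,dE-c_Sq .$$
It suffices to show that the last two terms are $o(\alpha-\alpha^*)$, uniformly over equilibria. Every evader has $\theta-s\ge\kappa$.

If $\overline\theta=\infty$, then $\alpha^*=0$. As $\alpha\downarrow0$, we have $\int\theta\,dE\le\mathbb E[\theta;\theta\ge c_B/\alpha]\to0$. Also $q\le(\alpha/c_B)\int\theta\,dE=o(\alpha)$.

If $\underline\theta=0$ and $\overline\theta<\infty$, write $\kappa=\overline\theta-\eta$, so that $\alpha-\alpha^*\ge c_B\eta/\overline\theta^2$. Evaders send signals at most $\eta$, and all of them would accept the price $\kappa$. Seller optimality after those signals gives $\kappa q\le\eta\,(q+F(0,\eta])$. Hence $q=o(\eta)$, and $\int\theta\,dE\le\overline\theta q=o(\eta)$. ∎
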